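\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{fact}[thm]{Fact}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\F}{\mathsf{F}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\Fr}{\mathrm{Fr}}


\begin{document}

\title{A Dichotomy for Global Consequence over\\ Tabular Classes and Pattern Classes of Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study global consequence over two kinds of frame classes. A tabular class is a finite set of finite frames. A pattern class is defined by one first-order sentence and is closed under disjoint unions and quotients. For both kinds there are only two possibilities. Either global consequence is finitely axiomatizable and its frames are defined by an explicit first-order sentence, or its frames are not closed under ultraproducts and every axiomatization contains infinitely many non-canonical rules and infinitely many rules without a first-order correspondent. One can decide which case holds. For pattern classes given in normal form, with the number of modalities part of the input, the problem is \textsc{2ExpTime}-complete. As applications, we extend the main clauses of Kikot's dichotomy for modal logics, and we exhibit a global correspondence that no reduction to pure hybrid formulas can find.
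\end{abstract}

\section{Introduction}

A formula $\varphi$ is a global consequence of $\Gamma$ over a class of frames $\F$, written $\Gamma\vDash^{g}_{\F}\varphi$, if every model over $\F$ that makes $\Gamma$ true everywhere makes $\varphi$ true everywhere. Local consequence asks instead that truth be preserved world by world. Wen \cite{Wen} showed that global inferences have a correspondence theory of their own. For instance, the inference from $\Box p$ to $p$ expresses that every world has a predecessor. He asked whether there is a Sahlqvist-like correspondence for global consequence, and how its power to define frames compares with that of the universal modality.

We approach these questions from the first-order side. Given a first-order property of frames, is it defined by global inferences? Can its global consequence be axiomatized by finitely many rules, by canonical rules, or by rules with first-order correspondents? In general the answers differ: Fine \cite{Fine} found a finitely axiomatized logic that is determined by an elementary class but whose frames are not elementary. Moreover, definability by modal formulas is undecidable \cite{Chagrova}. We show that for the following classes all these questions have the same answer, and that the answer can be computed. We allow finitely many modalities $\Box_a$, with relations $R_a$.

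\begin{defn}\label{def:classes}
A \emph{tabular class} is a finite set $\F$ of finite frames. Its sentence $\theta$ says that every world lies in the range of a bounded morphism from a member of $\F$.

A \emph{pattern class} is the class $\F$ of all models of a \emph{pattern sentence}
\[
\theta=\forall x\,e(x)\land\bigwedge_a\forall x\forall y\,(R_axy\to e_a(x,y)),
\]
where $e$ and the $e_a$ are positive existential, that is, built from atoms, equalities, $\top$ and $\bot$ by $\land$, $\lor$ and $\exists$.
\end{defn}

In the tabular case the models of $\theta$ are the bounded morphic images of disjoint unions of members of $\F$. So in both cases $\F$ and the models of $\theta$ have the same global consequence.

A \emph{rule} is a pair $\Gamma/\varphi$ with $\Gamma$ finite. Our classes are closed under ultraproducts up to isomorphism, so $\vDash^g_\F$ is determined by its rules. A rule is valid in a modal algebra if every assignment sending $\Gamma$ to $1$ sends $\varphi$ to $1$, and in a frame $\mathfrak G$ if it is valid in the complex algebra $\mathfrak G^+$. We write $\Q$ for the class of algebras, and $\Val(\F)$ for the class of frames, that validate all rules valid in $\F$. A set $\Sigma$ \emph{axiomatizes} $\vDash^g_\F$ if these are exactly the rules derivable from $\Sigma$ over the global consequence of $\mathbf K$. Equivalently, $\Q$ is the class of algebras validating $\Sigma$. A rule is \emph{canonical} if its validity passes from every algebra to its ultrafilter frame. For standard facts see \cite{BRV}.

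\begin{thm}\label{thm:main}
Let $\F$ be a tabular class or a pattern class, with sentence $\theta$. Exactly one of the following holds.
\begin{enumerate}
\item[(A)] $\vDash^g_\F$ is finitely axiomatizable, and $\Val(\F)$ is the class of models of $\theta$.
\item[(B)] $\Val(\F)$ is not closed under ultraproducts. Every axiomatization of $\vDash^g_\F$ contains infinitely many non-canonical rules and infinitely many rules without a first-order correspondent.
\end{enumerate}
Given the finite frames or the pattern sentence, one can decide which case holds and, in case (A), compute a finite axiomatization.
\end{thm}

The closest earlier result is due to Kikot \cite{Kikot}. Continuing \cite{Hughes,BSS}, he proved such a dichotomy for the modal logic of a condition $\forall x\,e(x)$, where $e$ is one existentially quantified conjunction of relational atoms whose variables are all reachable from $x$. His criterion is that, in a minimal diagram of $e$, every cycle passes through $x$, and the logic is then generalized Sahlqvist. Pattern sentences add disjunction, equality, conditions on edges and unreachable witnesses. For them no Sahlqvist criterion is possible (Proposition~\ref{prop:pure}), and we use a fixed point criterion instead. On the tabular side, it is known from \cite{Dziobiak} that a finite frame can have a global consequence with no finite axiomatization.

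Several tools are borrowed. The use of inverse limits against canonical axiomatizations comes from \cite{HV,GH}. Lemma~\ref{lem:quotient} adapts the restricted dualities of \cite{NO1,NO2}. Lemma~\ref{lem:ramsey} applies a theorem of Hubi\v{c}ka and Ne\v{s}et\v{r}il \cite{HN} to expansions in the style of \cite{CSS}, much as they do. Obtaining a finite test from Ramsey theory is an idea found in \cite{BPT}.

Section~\ref{sec:images} gives a common description of the two kinds of classes. Section~\ref{sec:trees} contains the combinatorial constructions, and Section~\ref{sec:dichotomy} proves Theorem~\ref{thm:main}. Section~\ref{sec:applications} applies it to global correspondence and to local consequence, and determines the complexity for pattern sentences. Section~\ref{sec:conclusion} lists some open questions.

\section{Global Consequence and Finite Images}\label{sec:images}

We first show that pattern classes have an intrinsic description. A \emph{quotient} of a frame is its image under a homomorphism that is onto both on worlds and on each relation. Least filtrations are examples.

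\begin{prop}
A class defined by a first-order sentence is a pattern class iff it is closed under disjoint unions and quotients.
\end{prop}

\begin{proof}
$\Rightarrow)$ Homomorphisms preserve positive existential formulas.

$\Leftarrow)$ By compactness it suffices to show that an $\omega$-saturated frame $\mathfrak G$ is in the class if it satisfies all pattern sentences true in the class. Let $R_auv$ hold in $\mathfrak G$. By compactness again, some countable member $\mathfrak H$ has an edge $R_au'v'$ that refutes every positive existential formula refuted by $(u,v)$. Saturation gives a homomorphism $\mathfrak H\to\mathfrak G$ sending $(u',v')$ to $(u,v)$. Worlds are treated in the same way. So $\mathfrak G$ is a quotient of a disjoint union of members.
\end{proof}

From now on we fix $\F$ and $\theta$ as in Definition~\ref{def:classes}. An \emph{admissible map} is a bounded morphism in the tabular case and a homomorphism in the pattern case. We say that $\theta$ \emph{holds at} a world or an edge if the requirement that $\theta$ puts on it is met. (In the tabular case there is no requirement on edges.) Admissible maps preserve this property.

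In the tabular case let $n$ bound the sizes of the frames in $\F$, and put
\[
\delta=\neg\bigwedge_{i=0}^{n}\Diamond^{\le n}\Bigl(p_i\land\bigwedge_{j\ne i}\neg p_j\Bigr),
\]
where $\Diamond^{\le n}$ refers to paths of length at most $n$ along any of the relations. This Sahlqvist formula says that every point generated subframe has at most $n$ worlds. Hence its variety is locally finite. In the pattern case put $\delta=\top$.

\begin{defn}
A finite partition $(b_w)_{w\in H}$ of the unit of an algebra $\mathfrak A$ into nonzero elements determines a frame on $H$, with $R_awv$ iff $b_w\land\Diamond_ab_v\ne0$. Such a frame is a \emph{finite image} of $\mathfrak A$, provided in the tabular case that the $b_w$ are the atoms of a subalgebra. Let $\Q_k$ be the class of algebras that validate $\delta$ and whose finite images with at most $k$ worlds satisfy $\theta$.
\end{defn}

Each $\Q_k$ is defined by one universal sentence, and $\Q_{k+1}\subseteq\Q_k$.

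For a finite frame $\mathfrak H$, let $\Gamma_{\mathfrak H}$ say that exactly one of the variables $p_w$ $(w\in H)$ is true and that $p_w\to\Box_a\bigvee\{p_v\mid R_awv\}$ for all $w,a$. In the tabular case add $p_w\to\Diamond_ap_v$ whenever $R_awv$. Let $\Sigma_k$ consist of $\delta$ and the rules
\[
\Gamma_{\mathfrak H}/\neg p_w\qquad\text{and}\qquad\Gamma_{\mathfrak H}/\neg(p_w\land\Diamond_ap_v),
\]
where $\mathfrak H$ has at most $k$ worlds and $\theta$ fails at the world $w$, respectively at the edge $R_awv$. These are single-conclusion variants of stable canonical rules \cite{BBI}.

\begin{lem}\label{lem:Qk}
\begin{enumerate}
\item $\Sigma_k$ is valid in $\F$, and every algebra validating $\Sigma_k$ is in $\Q_k$.
\item $\Q=\bigcap_k\Q_k$, and the ultrafilter frame of every nontrivial algebra in $\Q$ satisfies $\theta$.
\item Every rule valid in $\F$ is valid throughout some $\Q_k$.
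\end{enumerate}
\end{lem}

\begin{proof}
(1) A valuation making $\Gamma_{\mathfrak H}$ true everywhere is an admissible map to $\mathfrak H$. On a model of $\theta$, such a map cannot hit a world or an edge at which $\theta$ fails. On the other hand, if $\mathfrak H$ is a finite image of $\mathfrak A$, then $p_w\mapsto b_w$ refutes each rule for $\mathfrak H$.

(2) By (1), $\Q\subseteq\bigcap_k\Q_k$. Let $\mathfrak A\in\bigcap_k\Q_k$ be nontrivial. Its ultrafilter frame $\mathfrak G$ is the inverse limit of its finite images; in the tabular case this uses local finiteness. Fix a world or an edge of $\mathfrak G$. In each finite image, consider the witnesses that $\theta$ holds at its image. A witness is a disjunct of the positive existential formula, in disjunctive normal form, with a satisfying assignment. In the tabular case it is a bounded morphism from a member of $\F$ with a chosen preimage of the world. These finite nonempty sets form an inverse system, and a thread through it is a witness in $\mathfrak G$. So $\mathfrak G$ satisfies $\theta$. Since $\mathfrak A$ embeds in $\mathfrak G^+$, it is in $\Q$.

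(3) follows from (2) by compactness.
\end{proof}

Thus $\vDash^g_\F$ as a whole is always canonical, even in case (B).

To treat the two cases together, we cut frames into small parts, called \emph{cells}, of which we keep one of each isomorphism type. In the tabular case the cells are the point generated frames with at most $n$ worlds, and an \emph{arrow} between cells is an embedding onto a generated subframe. In the pattern case the cells are the one-world frames and the two-world frames whose worlds are joined by some edge, and an arrow is an embedding onto an induced subframe. Let $s$ bound the number of arrows into a cell.

\begin{defn}
A \emph{system} $X$ consists of disjoint sets $X_S$ of \emph{points}, one for each cell $S$, together with a point $xg\in X_{S'}$ for each $x\in X_S$ and arrow $g:S'\to S$, such that $x\,\mathrm{id}=x$ and $(xg)h=x(gh)$. It is \emph{free} if $xg=xg'$ implies $g=g'$. A \emph{morphism} is a map preserving cells and the action. We write $\gen{x_1,\dots,x_j}$ for the subsystem of all points $x_ig$.
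\end{defn}

The frame $\Fr(X)$ is obtained by taking a copy $\{x\}\times S$ of $S$ for each $x\in X_S$ and forming the quotient by the relation
\begin{equation}\label{eq:sim}
(x,w)\sim(x',w')\quad\text{iff}\quad xg=x'g',\ g(v)=w,\ g'(v)=w'\text{ for some }g,g',v.
\end{equation}
This relation is transitive because each world of a cell lies in a least range of an arrow. The natural maps $\iota_x:S\to\Fr(X)$ are admissible, and so is the map $\Fr(X)\to\Fr(Y)$ induced by a morphism. The latter is injective when $X$ is a subsystem of $Y$. Every $\Fr(X)$ validates $\delta$. Conversely, every frame validating $\delta$ is isomorphic to $\Fr(X)$ for a free $X$: take the embeddings of cells onto its generated (respectively, induced) subframes.

A point $x\in X_S$ is \emph{good} if $\theta$ holds in $\Fr(X)$ at the $\iota_x$-images of all worlds and edges of $S$, and \emph{bad} otherwise. It is \emph{$k$-good} if $f(x)$ is good for every morphism $f$ from $X$ to a system, not necessarily free, with at most $k$ points. A system is good or $k$-good if all its points are. So $X$ is good iff $\Fr(X)$ satisfies $\theta$. Morphisms preserve good points and $k$-good points.

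\begin{lem}\label{lem:dictionary}
\begin{enumerate}
\item One can compute $N$ such that every good point is already good in a subsystem generated by at most $N$ points.
\item For each $k$ one can compute $k'$ such that, for all $X$: if $X$ is $k'$-good then $\Fr(X)^+\in\Q_k$, and if $\Fr(X)^+\in\Q_{k'}$ then $X$ is $k$-good.
\item $\Fr$ commutes with ultraproducts and with inverse limits of sequences of finite systems.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The witnesses for $x$ involve boundedly many worlds and edges. Keep $x$ and, for each of these, one point whose cell supplies it.

(2) Let $\mathfrak H$ be a finite image of $\Fr(X)^+$ with at most $k$ worlds, and $h:\Fr(X)\to\mathfrak H$ the quotient map. The maps $h\iota_x$ form a system $D$ whose size is bounded in terms of $k$, and $x\mapsto h\iota_x$ is a morphism onto $D$. So $D$ is good if $X$ is $k'$-good and $k'$ is large enough. Evaluation is an admissible map from $\Fr(D)$ onto the worlds and edges of $\mathfrak H$, whence $\mathfrak H$ satisfies $\theta$. For the second claim it suffices to consider surjective morphisms $X\to D$. Then $\Fr(D)$ is a finite image of $\Fr(X)^+$, of size bounded in terms of that of $D$.

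(3) Equality and the relations in $\Fr(X)$ are positive existential over $X$ by (\ref{eq:sim}). Apply \L o\'s's theorem and K\"onig's lemma, respectively.
\end{proof}

\section{Trees and Ramsey Blocks}\label{sec:trees}

Let $L$ be a finite system. A system \emph{over $L$} comes with a morphism to $L$, whose values are called \emph{labels}. Morphisms between systems over $L$ are understood to preserve labels. We write $X\preceq_MY$ if every subsystem of $X$ generated by at most $M$ points has a morphism to $Y$. This relation is transitive. We also view a system over $L$ as a relational structure, with a unary relation for each label and a binary relation $xg=x'$ for each arrow. Morphisms are then just homomorphisms.

A system has \emph{width at most $w$} if it is the union of a well-ordered sequence of subsystems, called \emph{bags}, with at most $w$ points each, such that every bag meets the union of the earlier bags either not at all or within a single earlier bag.

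\begin{lem}\label{lem:quotient}
Let $Z$ be a free system over $L$ of finite width. For every $M\ge1$ there is a morphism from $Z$ onto a finite free system $Y$ over $L$ with $Y\preceq_MZ$.
\end{lem}

\begin{proof}
Call distinct points adjacent if they share a bag. Well-order the points compatibly with the order of their first bags. The earlier neighbours of a point all lie in its first bag, so they are boundedly many and pairwise adjacent. Put $p=Ms$. Colour the points greedily, with finitely many colours, so that the ends of every descending path with between $1$ and $p$ edges have different colours.

\emph{Claim 1. In a connected set $K$ using at most $p$ colours, the least point $v$ is the only point of its colour.} Take a shortest path in $K$ from another point $u$ to $v$. No inner point is later than both its neighbours on the path, since these would be adjacent. As $v$ is least, the path descends. It has fewer than $p$ edges, or else its first $p+1$ points would have distinct colours. So $u$ and $v$ have different colours.

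\emph{Claim 2. Consider a structure in a finite signature of unary and binary relations, carried by a set using at most $j\le p$ colours, in which related points are equal or adjacent. It has an endomorphism whose range has a size bounded in terms of $j$ and the signature.} We use induction on $j$, the case $j=0$ being trivial. In each connected component remove the point given by Claim 1, record the relations to it by new unary relations, and apply the induction hypothesis. Putting the point back, we map the component into a substructure of bounded size. These substructures have boundedly many isomorphism types, and we map each onto a fixed representative of its type.

For a set $I$ of at most $p$ colours, let $Z_I$ be the subsystem of those $z$ for which $\gen z$ uses only colours in $I$. By Claim 2 it has an endomorphism $r_I$ with finite range. Identify $z$ with $z'$ if they have the same label and, for all $g$, the points $zg$ and $z'g$ have the same colour and the same value under every $r_I$ defined on them. This equivalence respects the action and has finitely many classes. Let $Y$ be the quotient. It is free, since the points of each $\gen z$ have distinct colours. A subsystem of $Y$ generated by at most $M$ points uses a set $I$ of at most $p$ colours. All representatives of its points lie in $Z_I$, and $r_I$ induces a morphism from it to $Z$.
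\end{proof}

A \emph{block} is a free system $C$ over $L$ with a base point $o$. Given a set $\mathcal B$ of blocks, we build a free system $\Ch(\mathcal B)$ by a version of the chase from database theory. Start with the disjoint union of the blocks. In each of $\omega$ rounds, for every point $u$ present and every $(C,o)\in\mathcal B$ such that $o$ has the label of $u$, attach a fresh copy of $C$ by identifying each $og$ with $ug$. If every block has width at most $w$, with its base point in the first bag, then $\Ch(\mathcal B)$ has width at most $w$.

\begin{lem}\label{lem:chase}
Suppose that for each $(C,o)\in\mathcal B$, every subsystem generated by $o$ and at most $M$ further points has a morphism to a block in $\mathcal B'$ that preserves the base point. Then $\Ch(\mathcal B)\preceq_M\Ch(\mathcal B')$.
\end{lem}

\begin{proof}
Every point is new in exactly one copy of a block. The parent of a copy is the copy in which its attaching point is new. For each of at most $M$ given points, mark it in the copy where it is new, then mark the attaching point of that copy in its parent, and so on back to an initial copy. Each copy receives at most $M$ marks.

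Go through the marked copies in order of creation, and map the part generated by the base point and the marks, using the hypothesis. For an initial copy, use an initial copy in $\Ch(\mathcal B')$. Any other copy meets the earlier ones only in $\gen u$, where its attaching point $u$ already has an image $u'$. Use a copy attached at $u'$.
\end{proof}

We now turn to Ramsey theory. A relational structure is \emph{irreducible} if any two distinct points occur together in a tuple of some relation. A \emph{completion} of $C$ is an irreducible structure together with a homomorphism from $C$ that is an embedding on each irreducible substructure. The following is \cite[Theorem 2.1]{HN}, applied inside the class of all finite ordered structures, which is Ramsey by \cite{NR}.

\begin{thm}[Hubi\v{c}ka and Ne\v{s}et\v{r}il]\label{thm:HN}
Let $\mathcal K$ be a class of finite relational structures, linearly ordered by a relation $<$ of the signature, that is closed under isomorphism and substructures and has strong amalgamation. Suppose there is $c$ such that a finite structure has a completion in $\mathcal K$ whenever
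\begin{enumerate}
\item[(a)] it has a linearly ordered completion,
\item[(b)] its irreducible substructures are in $\mathcal K$, and
\item[(c)] its substructures with at most $c$ points have completions in $\mathcal K$.
\end{enumerate}
Then for all $A,B\in\mathcal K$ and $k$ there is $C\in\mathcal K$ such that every $k$-colouring of the copies of $A$ in $C$ is constant within some copy of $B$.
\end{thm}

Let $T$ be a structure in a finite relational signature, let $P\subseteq B$ be finite substructures, and let $B\setminus P$ be linearly ordered. Call two tuples in $B$ \emph{alike} if each is sent to the other by an endomorphism of $T$ fixing $P$ pointwise, and their entries outside $P$ have the same order pattern.

\begin{lem}\label{lem:ramsey}
For all $k,r,M$ there is a finite structure $C\supseteq P$ such that:
\begin{enumerate}
\item every substructure consisting of $P$ and at most $M$ other points has a homomorphism to $T$ fixing $P$;
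\item for every $k$-colouring of the tuples of length at most $r$ in $C$, some embedding $B\to C$ fixing $P$ sends alike tuples of length at most $r$ to tuples of the same colour.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume $B\ne P$. Suppose first that $P=\emptyset$. Let $m$ exceed $r$, $M$ and all arities. A \emph{short formula} is an existentially quantified conjunction of relational atoms with at most $m$ variables, free or bound. Let $\mathcal Y$ be the class of nonempty structures satisfying the same short sentences as $T$. For $Y\in\mathcal Y$ and a finite linearly ordered $A\subseteq Y$, let $Y[A]$ be the ordered structure on $A$ with a relation $R_\psi$ for each short formula $\psi$ with free variables, interpreted by truth in $Y$. Let $\mathcal K$ be the class of all these structures. It is closed under substructures. We check the other assumptions of Theorem~\ref{thm:HN}.

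Suppose $Y_1[A_1]$ and $Y_2[A_2]$ agree on $A_0=A_1\cap A_2$. We may assume $Y_1\cap Y_2=A_0$. Put $Y=Y_1\cup Y_2$. Take a satisfying assignment in $Y$ for a short formula whose free variables, if any, are sent into $Y_1$. The atoms with a variable sent outside $Y_1$ form a short formula over $A_0$, or a short sentence, true in $Y_2$. It is therefore true in $Y_1$, and the assignment can be moved into $Y_1$. The same holds with the roles exchanged. So $Y\in\mathcal Y$, and any common extension of the two orders makes $Y[A_1\cup A_2]$ a strong amalgam.

Next let $b$ bound the number of distinct atoms in a short formula, put $c=(b+1)m$, and let $C$ satisfy (a)--(c). Build $Y$ on the points of $C$ as follows. For each fact $R_\psi(\bar x)$ of $C$, add fresh witnesses for $\psi(\bar x)$ together with its atoms. Then add a disjoint copy of $T$. Suppose a short formula $\chi$ holds in $Y$ of a possibly empty tuple $\bar x$ from $C$. Outside the copy of $T$, a satisfying assignment uses atoms from at most $b$ facts. These facts and the values in $C$ of the assignment involve at most $c$ points of $C$. By (c), the substructure on these points has a completion $f$ in some $Y'[A']$. The facts have witnesses in $Y'$, and the part of $\chi$ evaluated in $T$ is a short sentence true in $Y'$. Hence $\chi(f\bar x)$ holds in $Y'$.

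For sentences this shows $Y\in\mathcal Y$. If $\bar x$ lies in an irreducible substructure of $C$, then by (b) its entries are linearly ordered, so $f$ is an embedding on them and $R_\chi(\bar x)$ holds in $C$. By (a), the relation $<$ of $C$ extends to a linear order. With this order, $Y[C]$ is a completion of $C$.

Now apply Theorem~\ref{thm:HN} successively, once for each substructure of $T[B]$ with at most $r$ points, colouring a copy by the list of colours of its tuples. We obtain $Y[C]\in\mathcal K$ in which, for every colouring, there is a copy of $T[B]$ where the colour of a tuple depends only on its quantifier-free type. Alike tuples have the same quantifier-free type in $T[B]$. So the substructure $C$ of $Y$ satisfies (2). It satisfies (1) because $Y\in\mathcal Y$.

For general $P$, give $T$ a relation for each way of filling some, but not all, of the places of an original relation with points of $P$. Apply the case just proved to $B\setminus P$, with more colours. Then adjoin $P$, reading its relations to the other points off the new relations. Part (1) follows at once. For (2), colour a tuple outside $P$ by the list of colours of the tuples obtained by inserting points of $P$.
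\end{proof}

A \emph{template} is a finite system $D$ over $L$ with a point $o$ such that $dg=dg'\in\gen o$ implies $g=g'$. Put $\Out(d)=\{g\mid dg\notin\gen o\}$. We associate two systems with a template.

The system $D^<$ consists of the pairs $(d,<)$, where $<$ linearly orders $\Out(d)$. The action is $(d,<)h=(dh,<')$, where $g<'g'$ iff $hg<hg'$. We identify each $d\in\gen o$ with $(d,\emptyset)$.

The block $T(D,o)$ unravels $D$ outside $\gen o$. For $d\in D$, let $P_d$ consist of $\gen o$ and a new point $[g]$ for each $g\in\Out(d)$. For the other arrows $g$ into the cell of $d$, write $[g]$ for $dg$. Put $[g]h=[gh]$. Then $P_d$ is free, and $[g]\mapsto dg$ extends the identity of $\gen o$ to a morphism $\pi:P_d\to D$. Let $B$ be the union of copies of $P_d$, one for each $(d,<)\in D^<$, disjoint outside $\gen o$. Starting from $B$, repeat the following $\omega$ times. For each point $u\notin\gen o$ and all $d,g$ with $dg=\pi(u)$, attach a fresh copy of $P_d$ by identifying $\gen{o,[g]}$ with $\gen{o,u}$, and extend $\pi$ to it. The result, with base point $o$, is $T(D,o)$. The copies of the $P_d$ are bags showing that it has width at most $2s$.

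\begin{lem}\label{lem:block}
For every template $(D,o)$ and all $k,M$ there is a finite block $(C,o)$ such that:
\begin{enumerate}
\item every subsystem generated by $o$ and at most $M$ further points has a morphism to $T(D,o)$ fixing $o$;
\item if $o$ is $k$-good in $D^<$, then $o$ is $k$-good in $C$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $T=T(D,o)$. We first show that if $\pi(u)=\pi(u')$, then some endomorphism of $T$ fixing $o$ sends $u$ to $u'$. This is trivial for $u\in\gen o$. Otherwise, note that the bags form a tree in which the bags containing any given point are connected, and neighbouring bags meet in $\gen o$ or in some $\gen{o,v}$. Send a bag containing $u$ onto the copy of the same $P_d$ that is attached at $u'$ in the position of $u$. Then proceed outwards through the tree. A bag meeting the part already mapped in $\gen o$ is mapped identically. One meeting it in $\gen{o,v}$, with $v\notin\gen o$, is sent onto the corresponding copy attached at the image of $v$. Every step preserves $\pi$, so these copies exist.

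Order $B\setminus\gen o$ by ordering the copy indexed by $(d,<)$ according to $<$ and concatenating the copies. On that copy put $\pi^<([g])=(d,<)g$. This defines a morphism $\pi^<$ from $B$ onto $D^<$ fixing $o$. If $\pi^<(z)=\pi^<(z')$, then the tuples $(zg)_g$ and $(z'g)_g$ are alike, for $P=\gen o$.

Let $C_0$ be given by Lemma~\ref{lem:ramsey} for $k,s,Ms$. For an embedding $\varepsilon:B\to C_0$ fixing $P$ and for $z\in B$, put $\bar\varepsilon(z)=(\varepsilon(zg))_g$. Let $C$ be the set of all these tuples. Put $(c_g)_g\,h=(c_{hg})_g$, and give $(c_g)_g$ the label of $c_{\mathrm{id}}$. Then $C$ is a finite free system over $L$, and each $\bar\varepsilon$ is a morphism. The point $\bar\varepsilon(o)$ does not depend on $\varepsilon$, and we take it as base point. The map $(c_g)_g\mapsto c_{\mathrm{id}}$ is a homomorphism to $C_0$, which gives (1).

For (2), let $f$ be a morphism from $C$ to an unlabelled system $E$ with at most $k$ points. View $f$ as a colouring of tuples in $C_0$, extended arbitrarily. For some $\varepsilon$, the morphism $f\bar\varepsilon$ is constant on the fibres of $\pi^<$. It therefore induces a morphism $D^<\to E$ sending $o$ to $f(o)$. Hence $f(o)$ is good.
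\end{proof}

\section{The Dichotomy}\label{sec:dichotomy}

Fix $N$ as in Lemma~\ref{lem:dictionary}. Let $\mathcal H$ consist of one copy of each free system generated by at most $N$ points, together with all their subsystems.

\begin{defn}
Let $I$ be a subsystem of a free system $X$. The \emph{profile} of $I$ in $X$ is the set of pairs $(H,p)$, where $H\in\mathcal H$ and $p$ is a morphism from a possibly empty subsystem of $H$ to $I$ that extends to a morphism $H\to X$. The \emph{type} $\tp(\bar x)$ of a point or pair $\bar x$ is the isomorphism class of $\gen{\bar x}$, equipped with $\bar x$ and with its profile.
\end{defn}

Every type is realized in a system of computably bounded size: keep $\gen{\bar x}$ and the range of one extension for each member of the profile. So the finitely many types can be listed. The types of points form a system under $\tp(x)g=\tp(xg)$. By the choice of $N$, the type of a point determines whether it is good, so we may speak of good and bad types.

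\begin{fact}\label{fact:glue}
Let a free system $X$ be the union of subsystems $X_1$ and $X_2$, and let $I=X_1\cap X_2$ have the same profile in both. Then every subsystem of $X_i$ has the same profile in $X$ as in $X_i$.
\end{fact}

\begin{proof}
Let $f:H\to X$ with $H\in\mathcal H$. The restriction of $f$ to $f^{-1}(X_2)\in\mathcal H$ can be replaced by a morphism to $X_1$ that agrees with it on $f^{-1}(I)$. This yields a morphism $H\to X_1$ agreeing with $f$ on $f^{-1}(X_1)$. The other case is symmetric.
\end{proof}

Let $\Lambda$ be a subsystem of the system of point types, and $t\in\Lambda$. Put
\[
D_t=\{\tp(y,z)\mid\tp(y)=t,\ \tp(z)\in\Lambda\},
\]
where $(y,z)$ ranges over pairs in all free systems. Put $\tp(y,z)g=\tp(y,zg)$, label $\tp(y,z)$ by $\tp(z)$, and let $o_t=\tp(y,y)$. We have $\tp(y,z)g=o_th$ iff $zg=yh$. Hence $(D_t,o_t)$ is a template over $\Lambda$, and $P_d\cong\gen{y,z}$ for $d=\tp(y,z)$.

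\begin{defn}
$\Lambda$ is \emph{self-supporting} if $o_t$ is good in $D_t^<$ for every $t\in\Lambda$.
\end{defn}

Our criterion is that case (B) holds iff some self-supporting $\Lambda$ contains a bad type. We begin with the other case.

\begin{prop}\label{prop:positive}
One can compute $k$ with the following property. If no self-supporting $\Lambda$ contains a bad type, then every $k$-good free system is good.
\end{prop}

\begin{proof}
Let $k$ bound the sizes of all the systems $D_t^<$, for all $\Lambda$ and $t$. Let $X$ be free and $k$-good, and let $\Lambda$ be the set of types of its points. Order $X$ linearly. For $y\in X$ of type $t$, send each $z$ to $(\tp(y,z),<_z)$, where $g<_zg'$ iff $zg<zg'$. This is a morphism $X\to D_t^<$ taking $y$ to $o_t$, so $o_t$ is good. Thus $\Lambda$ is self-supporting, and all its types are good.
\end{proof}

\begin{prop}\label{prop:negative}
Suppose some self-supporting $\Lambda$ contains a bad type. Then for every $m$ there is $\ell$ such that:
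\begin{enumerate}
\item there are systems $X_1,X_2,\dots$, each $k$-good for all $k$, with an ultraproduct that is $m$-good but not $\ell$-good;
\item for every $k$ there is a sequence $Y_1\leftarrow Y_2\leftarrow\cdots$ of finite $k$-good systems, inducing surjective bounded morphisms between the frames $\Fr(Y_i)$, whose inverse limit is $m$-good but not $\ell$-good.
\end{enumerate}
\end{prop}

\begin{proof}
Let $t_0\in\Lambda$ be bad. Keep only the types in $\Lambda$ that give $\emptyset$ the same profile as $t_0$ does. This does not change $D_t$ for the remaining $t$, so $\Lambda$ stays self-supporting. Put $\mathcal T=\{T(D_t,o_t)\mid t\in\Lambda\}$ and $T=\Ch(\mathcal T)$.

\emph{Step 1: points of $T$ labelled $t_0$ are bad.} Each bag of $T$ is a copy of some $P_d$. Regard it as $\gen{y,z}$ in a free system $X_d$ where $(y,z)$ has type $d$. Each bag after the first is glued to an earlier bag along a subsystem that has the same profile on both sides. Indeed, inside a block this subsystem is $\gen o$ or $\gen{o,u}$, whose profile is given by $t$ or by the pair type $\pi(u)$. Between blocks it is some $\gen u$, whose profile is given by the label of $u$, or it is empty. Now repeat the construction of $T$, gluing in the whole of $X_d$ in place of each bag. By Fact~\ref{fact:glue} and induction, every bag keeps its profile; limit stages cause no change because the members of $\mathcal H$ are finite. In the resulting extension of $T$, every point of $T$ has its label as its type. This proves the claim.

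Call a system $X$ over $\Lambda$ \emph{safe} if $X\preceq_NT$. By Step 1 and the choice of $N$, the points labelled $t_0$ in a safe system are bad. A system with a morphism to a safe system is safe, and so is a disjoint union of safe systems.

Let $\mathcal C(k,M)$ contain, for each $t\in\Lambda$, one block given by Lemma~\ref{lem:block} for $(D_t,o_t)$, $k$ and $M$. Their base points are $k$-good, since $\Lambda$ is self-supporting. Put $\mathcal E=\mathcal C(m,N)$. Call a system over $\Lambda$ \emph{rich} if each of its points is the image of the base point under a morphism from a block in $\mathcal E$. Rich systems are $m$-good. Since $\mathcal E$ is a finite set of finite blocks, richness passes to ultraproducts and, by K\"onig's lemma, to inverse limits of sequences of finite systems. It also passes to surjective images.

\emph{Step 2: the ultraproduct.} Put
\[
X_i=\Ch\Bigl(\mathcal E\cup\bigcup_k\mathcal C(k,i)\Bigr),\qquad W_0=\Ch(\mathcal E\cup\mathcal T).
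\]
Each $X_i$ is rich and $k$-good for all $k$. By Lemma~\ref{lem:chase}, $X_i\preceq_iW_0$ and $W_0$ is safe. Let $X$ be a nonprincipal ultraproduct of the $X_i$. It is rich and has a point labelled $t_0$. Each of its finite subsystems embeds in almost all $X_i$, so $X\preceq_MW_0$ for every $M$.

\emph{Step 3: the inverse limits.} Fix $k$. We construct finite, free, safe, rich and $k$-good systems $Y_i$. Obtain $Y_1$ from $\Ch(\mathcal E\cup\mathcal C(k,N))$ by Lemma~\ref{lem:quotient}, with $M=N$. It is safe by Lemma~\ref{lem:chase}, and it has a point labelled $t_0$.

Given $Y_i$, we use $Y_i$ itself as the system of labels. Since it is free, $(Y_i,u)$ is a template for each point $u$. As in Proposition~\ref{prop:positive}, a linear order on $Y_i$ gives a morphism $Y_i\to Y_i^<$ fixing $u$. So $u$ is $k$-good in $Y_i^<$, and Lemma~\ref{lem:block}, with $M=i$, gives a block $C^u$ with a $k$-good base point. Let $\mathcal E_i$ consist of the following blocks over $Y_i$:
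\begin{itemize}
\item for each $u\in Y_i$, a block from $\mathcal E$, labelled by a morphism that witnesses richness at $u$;
\item all blocks $(\gen d,u)$ with $d\in Y_i$ and $u\in\gen d$, labelled by inclusion.
\end{itemize}
Obtain $Y_{i+1}$ from $\Ch(\mathcal E_i\cup\{C^u\mid u\in Y_i\})$ by Lemma~\ref{lem:quotient}, with $M=i$. Its labelling is a surjective morphism $Y_{i+1}\to Y_i$. Through this morphism $Y_{i+1}$ becomes a safe system over $\Lambda$, and by construction it is rich and $k$-good. The blocks $(\gen d,u)$ ensure that every point lying over $dg$ has the form $d'g$ with $d'$ over $d$. This gives the back condition for $\Fr(Y_{i+1})\to\Fr(Y_i)$.

By Lemma~\ref{lem:chase},
\[
Y_{i+1}\preceq_iW_{k,i},\quad\text{where }W_{k,i}=\Ch\bigl(\mathcal E_i\cup\{T(Y_i,u)\mid u\in Y_i\}\bigr).
\]
The system $W_{k,i}$ maps to $Y_i$, so it is safe. The inverse limit $X^k$ of the $Y_i$ is rich, has a point labelled $t_0$, and satisfies $X^k\preceq_iW_{k,i}$ for every $i$.

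\emph{Step 4: a bound $\ell$ independent of $k$.} Let $W$ be the disjoint union of $W_0$ and all the $W_{k,i}$, as a system over $\Lambda$. It is safe. Its width is at most the maximum of $2s$ and the sizes of the blocks in $\mathcal E$. By Lemma~\ref{lem:quotient} it has a morphism to a finite safe system $Y$. Let $\ell$ be the size of $Y$. Every finite subsystem of $X$ or of any $X^k$ maps to $W$, and hence to $Y$. By compactness, $X$ and every $X^k$ map to $Y$. These morphisms send the points labelled $t_0$ to bad points. So none of these systems is $\ell$-good, although all of them are rich and hence $m$-good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two cases clearly exclude each other.

Suppose that no self-supporting $\Lambda$ contains a bad type. By Proposition~\ref{prop:positive} and Lemma~\ref{lem:dictionary}(2), we can compute $k$ such that every frame $\mathfrak G$ with $\mathfrak G^+\in\Q_k$ satisfies $\theta$. Hence $\Val(\F)$ is the class of models of $\theta$. Let $\mathfrak A\in\Q_k$, and let $\mathfrak H$ be any finite image of $\mathfrak A$. Then $\mathfrak H$ validates $\delta$, and the finite images of $\mathfrak H^+$ are finite images of $\mathfrak A$. So $\mathfrak H^+\in\Q_k$, and $\mathfrak H$ satisfies $\theta$. By Lemma~\ref{lem:Qk}, $\Q_k=\Q$ and $\Sigma_k$ axiomatizes $\vDash^g_\F$. This is case (A).

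Now suppose that some self-supporting $\Lambda$ contains a bad type. By Proposition~\ref{prop:negative} and Lemma~\ref{lem:dictionary}, for every $m$ there is $\ell$ such that:
\begin{enumerate}
\item[(i)] some ultraproduct $\mathfrak G$ of frames in $\Val(\F)$ has $\mathfrak G^+\in\Q_m\setminus\Q_\ell$;
\item[(ii)] for every $k$, some $\mathfrak A\in\Q_k$ has an ultrafilter frame $\mathfrak G$ with $\mathfrak G^+\in\Q_m\setminus\Q_\ell$.
\end{enumerate}
For (ii), choose the $Y_i$ so that $\Fr(Y_i)^+\in\Q_k$, and let $\mathfrak A$ be the union of this chain of algebras. It lies in the universal class $\Q_k$, and its ultrafilter frame is the inverse limit of the $\Fr(Y_i)$.

By (i), $\Val(\F)$ is not closed under ultraproducts. Let $\Sigma$ axiomatize $\vDash^g_\F$. If only finitely many of its rules lack a first-order correspondent, then by Lemma~\ref{lem:Qk}(3) these hold in some $\Q_m$. The frame in (i) validates them, and it validates the others by \L o\'s's theorem. So $\mathfrak G^+\in\Q\subseteq\Q_\ell$, a contradiction.

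If only finitely many rules of $\Sigma$ are non-canonical, choose $m$ so that they hold in $\Q_m$, and take the corresponding $\ell$. By compactness, there is a finite $\Sigma'\subseteq\Sigma$ all of whose algebras are in $\Q_\ell$. Choose $k$ so that $\Sigma'$ holds in $\Q_k$, and take $\mathfrak A$ and $\mathfrak G$ as in (ii). The canonical rules of $\Sigma'$ hold in $\mathfrak G$ because they hold in $\mathfrak A$, and the others because $\mathfrak G^+\in\Q_m$. So $\mathfrak G^+\in\Q_\ell$, again a contradiction. This is case (B).

To decide the criterion, start with the set $\Lambda$ of all point types. While some $o_t$ is bad in $D_t^<$, delete all $t'$ with $t\in\gen{t'}$. Since $D_t^<$ grows with $\Lambda$, no member of a self-supporting set is ever deleted. The procedure therefore ends with the largest self-supporting set, and we check whether it contains a bad type.
\end{proof}

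\section{Applications}\label{sec:applications}

\subsection{Global Correspondence}

For our classes, the following corollary identifies the first-order properties that correspond to global inferences, and shows that the universal modality defines no more of them.

\begin{cor}\label{cor:equiv}
For a tabular class or a pattern class $\F$ with sentence $\theta$, the following are equivalent.
\begin{enumerate}
\item $\theta$ is defined by a set of rules.
\item $\theta$ is defined by a set of formulas with the universal modality.
\item $\Val(\F)$ is defined by a set of first-order sentences.
\item $\vDash^g_\F$ is finitely axiomatizable.
\item $\vDash^g_\F$ is axiomatizable by canonical rules together with finitely many other rules.
\item $\vDash^g_\F$ is axiomatizable by rules with first-order correspondents together with finitely many other rules.
\end{enumerate}
\end{cor}

\begin{proof}
In case (A) all six hold. For (2), replace $\Gamma/\varphi$ by $A\bigwedge\Gamma\to\varphi$. In case (B), items (3)--(6) fail, and so some frame in $\Val(\F)$ refutes $\theta$. Its ultrafilter extension satisfies $\theta$ by Lemma~\ref{lem:Qk}(2). Formulas with the universal modality that are valid in an ultrafilter extension are valid in the frame. So (2) fails, and hence so does (1).
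\end{proof}

\begin{thm}
It is \textsc{2ExpTime}-complete to decide whether a pattern sentence has the properties in Corollary~\ref{cor:equiv}, when the number of modalities is part of the input. Hardness holds already for sentences $\forall x\,e(x)$.
\end{thm}

\begin{proof}
In the pattern case $s\le4$, the number $N$ is polynomial in the input, and there are exponentially many cells. So there are exponentially many pairs $(H,p)$, and every type is realized in a system of exponential size. All types and all systems $D_t^<$ can thus be listed in doubly exponential time. Testing whether $o_t$ is good amounts to evaluating subformulas of $\theta$ in a frame of doubly exponential size. Hence the deletion procedure runs in doubly exponential time.

For hardness we use a theorem of Lutz \cite{Lutz}: it is \textsc{2ExpTime}-hard to decide whether an $\mathcal{ALCI}$ TBox together with a single assertion $A_0(c)$ entails a Boolean conjunctive query $q$. By adding concept names, we may assume that the TBox requires every element to satisfy concepts of the forms
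\[
\lambda_1\sqcup\dots\sqcup\lambda_j,\qquad\lambda\sqcup\exists r.\lambda',\qquad\lambda\sqcup\forall r.\lambda',
\]
where the $\lambda$'s are literals and $r$ is a role name or its inverse. Write $\bar\lambda$ for the literal complementary to $\lambda$. Take a relation for each role name, a relation $R_\lambda$ for each literal, and one more relation $R_*$. Read $\lambda(x)$ as $\exists y\,R_\lambda xy$, also inside $q$.

Let $e_0(x)$ be the conjunction of $\exists y\,A_0(y)$, all formulas $\lambda(x)\lor\bar\lambda(x)$, and the translations of the required concepts of the first two forms. Let $\beta$ be the disjunction of all sentences $\exists y(\lambda(y)\land\bar\lambda(y))$ and, for each required concept of the third form, the sentence $\exists y\exists z(\bar\lambda(y)\land r(y,z)\land\bar\lambda'(z))$. Put
\[
\theta=\forall x\,\bigl(e_0(x)\land(\beta\lor q\lor\exists z\,R_*zz)\bigr).
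\]

Suppose $q$ is entailed. A frame satisfying $\forall x\,e_0(x)\land\neg\beta$ yields a model of the TBox and the assertion, so $\theta$ is equivalent to $\forall x\,e_0(x)$. If $e_0$ fails at a world $w$, partition the worlds by the literals they satisfy, with $w$ in a class of its own. Then $e_0$ fails at the image of $w$ in this finite quotient. By Lemma~\ref{lem:Qk}, every frame in $\Val(\F)$ satisfies $\theta$, and we are in case (A).

Suppose $q$ is not entailed. Take the disjoint union of infinitely many copies of a countermodel. Let $R_\lambda$ be the identity on the extension of $\lambda$, and let $R_*$ be inequality. The query still fails, since the union maps homomorphically to one copy when $R_*$ is ignored. So this frame refutes $\theta$. Every finite quotient satisfies $\forall x\,e_0(x)$ and has an $R_*$-loop. Hence the frame is in $\Val(\F)$, and we are in case (B).
\end{proof}

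The algorithmic forms of Sahlqvist's method \cite{CGV,CP} find a correspondent by eliminating propositional variables. They end with a \emph{pure} formula, one that may use nominals, converse modalities and the universal modality but has no propositional variables. Such methods cannot account for all of case (A).

\begin{prop}\label{prop:pure}
There is a pattern sentence in two relations that is defined by two rules but by no set of pure formulas.
\end{prop}

\begin{proof}
Call $x$ an $i$-loop if $R_ixx$. Let $\theta$ say that every world is a $1$-loop or a $2$-loop, and that
\[
\exists y\exists z\,\bigl((R_1yz\land R_2yy\land R_2zz)\lor(R_2yz\land R_1yy\land R_1zz)\bigr).
\]
The first condition is defined by the rule with no premises and conclusion $p\to\Diamond_1p\lor\Diamond_2p$. Given the first condition, the second is defined by
\[
\neg p\to\Box_1p,\ \ p\to\Box_2\neg p\ /\ \bot.
\]
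Indeed, these premises make $p$ true at all $1$-loops and false at all $2$-loops, so they cannot hold everywhere if $y$ and $z$ exist. If $y$ and $z$ do not exist, the premises hold everywhere when $p$ is true exactly at the $1$-loops.

Consider the frame on $\{u,v\}$ with
\[
R_1=\{(u,u),(u,v),(v,u)\},\qquad R_2=\{(v,v),(u,v),(v,u)\}.
\]
Let $\mathfrak G$ be the disjoint union of infinitely many copies of it. Let $\mathfrak G'$ add an isolated world that is both a $1$-loop and a $2$-loop. Then $\mathfrak G'$ satisfies $\theta$ and $\mathfrak G$ does not. An assignment of finitely many nominals in $\mathfrak G$ leaves some copy unused. Relate each world of $\mathfrak G$ to itself, and the two worlds of that copy also to the new world. This is a bisimulation for the relations and their converses that respects the nominals and covers both frames. So every pure formula valid in $\mathfrak G'$ is valid in $\mathfrak G$.
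\end{proof}

\subsection{Local Consequence}

For classes closed under generated subframes, the dichotomy becomes a statement about ordinary modal logics.

\begin{cor}\label{cor:local}
Let $\F$ be a pattern class closed under generated subframes, and let $\mathbf L$ be its logic. Either $\mathbf L$ is finitely axiomatizable and defines $\F$, or the frames of $\mathbf L$ are not closed under ultraproducts and every axiomatization of $\mathbf L$ contains infinitely many non-canonical formulas and infinitely many formulas without a first-order correspondent. Given a pattern sentence for such a class, one can decide which holds.
\end{cor}

\begin{proof}
By \cite[Theorem 8]{Wen}, whose proof works for several modalities, and by compactness, a rule $\Gamma/\varphi$ is valid in $\F$ iff $\Box^{\le j}\bigwedge\Gamma\to\varphi$ is in $\mathbf L$ for some $j$. The rule is derivable from that formula. So $\Val(\F)$ is the class of frames of $\mathbf L$, and a set of formulas axiomatizes $\mathbf L$ iff it axiomatizes $\vDash^g_\F$. Moreover, a finite axiomatization by rules can be replaced by a finite one by formulas. Now apply Theorem~\ref{thm:main}.
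\end{proof}

The corollary applies whenever all existential quantifiers of the pattern sentence are restricted to successors. It extends the clauses of \cite{Kikot} on definability, finite axiomatizability, elementarity and canonicity up to finitely many axioms. We do not treat Kikot's clause on axiomatizations with finitely many variables.

Without closure under generated subframes, local consequence does not determine which case holds.

\begin{fact}
There are two tabular classes with the same local consequence, one in case (A) and the other in case (B).
\end{fact}

\begin{proof}
Let $\mathfrak F_i$, for $i=1,2$, consist of a root that sees exactly $i$ dead ends. The classes $\{\mathfrak F_1,\mathfrak F_2\}$ and $\{\mathfrak F_1\uplus\mathfrak F_2\}$ have the same local consequence.

The sentence of the first says that every world has at most two successors, that all successors are dead ends, and that every dead end has a predecessor. The first two conditions are defined by formulas and the third by the rule $\Box p/\Box\bot\to p$. So case (A) holds.

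For the second class, take the frame whose worlds are the natural numbers and the two-element sets of natural numbers, where each set sees its elements. No world has exactly one successor, so the sentence of the class fails. But every finite bounded morphic image identifies two numbers. It then contains a generated copy of $\mathfrak F_1$, and it is covered by images of $\mathfrak F_2$, so it satisfies the sentence. By Lemma~\ref{lem:Qk} the frame validates all rules of the class. So case (B) holds.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

For tabular classes and pattern classes, one finite test settles definability by global inferences, finite axiomatizability and elementarity. When the test fails, no finite set of extra rules can make up for the lack of canonical or first-order axioms. When it succeeds, the correspondence may still lie beyond Sahlqvist's method.

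Fine's example shows that the dichotomy does not hold for all elementary classes, and we do not know how far it extends. Does some form of it hold when the universal quantifiers of a pattern sentence range over finite trees rather than single edges? What is the exact complexity of the test for tabular classes, and for pattern sentences in one relation? Can a pattern class in case (B) have an axiomatization with finitely many variables?

\end{document}
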